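# The robust network loading problem with splittable flows: all four-node facets for dynamic routing and all facet normals for static, volume and affine routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the capacity formulation of the Robust Network Loading Problem with splittable flows. Mattia and Poss determined when the robust 3-partition inequality is a facet under dynamic routing. We extend their theorem to a complete and irredundant description of the dynamic polyhedron on the complete graph with four nodes, for every uncertainty set. The description has at most 27 inequalities, with coefficients in {0, 1, 2} and explicit facet conditions, and its proof uses no computer enumeration. In an arbitrary connected network, it accounts for every facet whose edges with zero coefficient form at most four components. We then show that no finite list of left-hand sides exists for static, volume or affine routing, even on three nodes. For these schemes and every connected graph, we characterize the metrics that are left-hand sides of facets for some choice of the commodities and of the uncertainty set.

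**Keywords:** robust network loading, partition inequalities, complete description, dynamic routing, static routing, volume routing, affine routing.

## 1 Introduction

The Robust Network Loading Problem asks for integer edge capacities of minimum cost that can carry every traffic matrix of a given uncertainty set. Its solutions depend on how the flows may react to the demands. *Dynamic routing* places no restriction on this reaction, while *static routing* [5] splits each commodity in fixed proportions. *Affine routing* [17, 18] and *volume routing* [6] lie between the two. Cutting plane algorithms for all these schemes use inequalities obtained by shrinking the sets of a node partition into single nodes. This raises the question of which facets such small problems have.

For a single traffic matrix the answer is known up to four nodes. Magnanti, Mirchandani and Vachani [12] described the three-node polyhedron. Agarwal [1] proved that facets of shrunk problems extend to the original network and derived four-node facets. In [2] he completed that list and checked its completeness by computer enumeration. See [3] for a survey of partition inequalities.

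Less is known under uncertainty. Robust cutset inequalities are studied in [11, 13, 14], and 3-partition facets for single-commodity demands in [7]. Mattia and Poss [15, Theorem 11] give necessary and sufficient conditions for the robust 3-partition inequality to be a facet under dynamic routing and splittable flows. They also show that these conditions do not suffice for static routing. For general graphs and all four schemes, the left-hand side of every facet other than a non-negativity constraint is a metric [15, Theorem 5], as in the deterministic case [4].

This paper has two contributions, both for splittable flows. The first, Theorem 4, determines all facets of the four-node polyhedron under dynamic routing, for every uncertainty set. The theorem of Mattia and Poss corresponds to one of its nine families. For a single traffic matrix our list necessarily returns the facets of [1, 2], and we claim no novelty for them in that case. The robust case does not reduce to it, because different cuts may attain their worst case at different matrices (Example 8). The second contribution, Theorem 10, concerns static, volume and affine routing. It says exactly which metrics occur in facets when the commodities and the uncertainty set may vary. To the best of our knowledge, neither result was known.

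Section 2 gives the formulations. Section 3 contains the polyhedral results for dynamic routing, and Section 4 those for the other schemes. Section 5 concludes.

## 2 Formulations

### 2.1 Routing schemes

Let $G(V,E)$ be a connected simple graph, $K$ a set of commodities and $\mathcal U\subset\mathbb R^K_+$ a non-empty compact uncertainty set. A *routing* assigns to each $d\in\mathcal U$ and $k\in K$ a non-negative flow $f^k(d)$ of value $d^k$ between the endnodes of $k$. It uses the two arcs associated with each edge. A vector $x\in\mathbb Z^E_+$ is *feasible* if, for some routing, the total flow on the two arcs of each edge $e$ never exceeds $x_e$.

The routing is *dynamic* if the functions $f^k$ are arbitrary, and *affine* if they are affine in $d$. It is a *volume* routing if $f^k$ is affine in $d^k$ alone, and *static* if $f^k$ is linear in $d^k$ alone. Let $\mathcal B^r$ be the convex hull of the feasible vectors for scheme $r$. These polyhedra are full-dimensional, their valid inequalities $a^Tx\ge h$ have $a\ge0$, and
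$$\mathcal B^{stat}\subseteq\mathcal B^{vol}\subseteq\mathcal B^{aff}\subseteq\mathcal B^{dyn}.$$

A *root* of a valid inequality is a feasible integer vector satisfying it with equality. A vector $a\ge0$ is a *metric* if $a_e\le a(P)$ for every edge $e$ and every path $P$ joining its ends. A facet other than a non-negativity constraint has, for each $e$, a root with $x_e>0$. Moving a unit of capacity from $e$ to $P$ preserves feasibility, so the left-hand side of such a facet is a metric.

### 2.2 The four-node problem with dynamic routing

Let $G=K_4$, with nodes $1,2,3,4$. Throughout, $i,j,k,l$ are distinct nodes. There are four *node cuts*, denoted $1,2,3,4$, and three *pair cuts*, denoted $12,13,14$. The cut $ij$ separates $\{i,j\}$ from $\{k,l\}$, so it is also the cut $kl$. Let $y_S$ be the capacity of cut $S$ and let $T=x(E)$. For a set $Q$ of cuts, write $y(Q)=\sum_{S\in Q}y_S$, and similarly for other vectors. With $w=y_{13}+y_{14}$, we have
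$$y_1+y_2+y_3+y_4=y_{12}+y_{13}+y_{14}=2T,\qquad 2x_{ij}=y_i+y_j-y_{ij},\tag{1}$$
$$w=y_1+y_2+2x_{34}=y_3+y_4+2x_{12}.\tag{2}$$
Thus $x\mapsto y$ is a linear bijection onto the hyperplane given by the first equation in (1).

The following decomposition is classical.

**Lemma 1.** *Let $a$ be a metric on $K_4$, with the nodes numbered so that $a_{12}+a_{34}\ge a_{13}+a_{24}\ge a_{14}+a_{23}$. Then $a^Tx=\sum_i\alpha_iy_i+\beta y_{13}+\beta'y_{14}$ with $\alpha\ge0$ and $0\le\beta\le\beta'$.*

*Proof.* Take $2\beta=a_{12}+a_{34}-a_{13}-a_{24}$ and $2\beta'=a_{12}+a_{34}-a_{14}-a_{23}$. Take $2\alpha_i=a_{i3}+a_{i4}-a_{34}$ for $i=1,2$, and $2\alpha_i=a_{1i}+a_{2i}-a_{12}$ for $i=3,4$. ∎

A traffic matrix can be routed if and only if, for every metric, the weighted sum of the capacities is at least the sum of the demands times their distances [10, 16]. By Lemma 1, cuts suffice on four nodes. Let $b_S$ be the largest demand across $S$ over $\mathcal U$, rounded up. Then $\mathcal B^{dyn}$ equals
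$$\mathcal P(b)=\operatorname{conv}\{x\in\mathbb Z^6_+:\ y_S\ge b_S\text{ for all seven cuts }S\}.$$
Taking maxima and rounding up preserve triangle inequalities. Hence
$$\text{each of }b_i,\ b_j,\ b_{ij}\text{ is at most the sum of the other two.}\tag{3}$$
Sections 3.1 and 3.2 use only that $b$ is integer and satisfies (3). Define
$$B=b_1+b_2+b_3+b_4,\qquad C=b_{12}+b_{13}+b_{14},\qquad D=B-C.$$
For each edge $ij$, let $g_{ij}=b_i+b_j-b_{ij}\ge0$. Let $O$ be the set of edges with $g_{ij}$ odd.

## 3 Polyhedral results for dynamic routing

### 3.1 General results

We divide the integer vectors into eight *classes*, according to their set $J$ of nodes of odd degree. The parity of each $y_S$ is constant in a class. Let $b^J_S\in\{b_S,b_S+1\}$ have the parity of $y_S$ in class $J$, and define $B^J,C^J,g^J_{ij}$ from $b^J$. These last numbers are even, and so $b^J$ satisfies (3). By (1), the feasible points of class $J$ are the vectors $y\in b^J+2\mathbb Z^7_+$ on the hyperplane that satisfy $y_{ij}\le y_i+y_j$ for all six edges.

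By (1) and (2), these points satisfy the *class bounds* $y_S\ge b^J_S$, $T\ge t^J$ and $w\ge w^J$, where
$$t^J=\tfrac12\max\{B^J,C^J\},\qquad w^J=\max\{b^J_1+b^J_2,\ b^J_3+b^J_4,\ b^J_{13}+b^J_{14}\}.$$
Call the pair cut $ij$ *free* in $J$ if $g^J_{ij}>0$ and $g^J_{kl}>0$.

**Lemma 2.** *For every class $J$, the following holds:*

1. *If $B^J\le C^J$, adding to the node coordinates of $b^J$ any non-negative even numbers with sum $C^J-B^J$ gives a feasible point. Moreover, $w^J=b^J_{13}+b^J_{14}$.*
2. *For every node $o$, some feasible point of class $J$ has $T=t^J$, $w=w^J$, $y_{14}=b^J_{14}$, and $y_i=b^J_i$ for all $i\ne o$.*
3. *If $B^J>C^J$ and two pair cuts $m,n$ are free, then class $J$ has two feasible points with $y_i=b^J_i$ for all nodes $i$ whose $y$-vectors differ by $2(\mathbf 1_m-\mathbf 1_n)$.*

*Proof.* The proof is in three parts.

*Part 1.* Feasibility follows from (3). Also, $b^J_1+b^J_2=B^J-b^J_3-b^J_4\le C^J-b^J_{12}$, and similarly for $b^J_3+b^J_4$.

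*Part 2.* If $B^J\le C^J$, use Part 1. Otherwise fix $y_i=b^J_i$ for all nodes and let $u_{ij}=\min\{b^J_i+b^J_j,\ b^J_k+b^J_l\}$. We must choose the three pair coordinates $y_m\in\{b^J_m,b^J_m+2,\dots,u_m\}$ with sum $B^J$. If $m,n,p$ are the pair cuts in any order, then
$$u_m+u_p+b^J_n\ge B^J.\tag{4}$$
Indeed, $u_m+u_p=B^J+b^J_i-b^J_j$ for two nodes with $ij=n$, and (3) applies.

Set $y_{14}=b^J_{14}$ and $y_{12}=\min\{u_{12},B^J-b^J_{13}-b^J_{14}\}$. Let $y_{13}$ be the remainder, which lies between $b^J_{13}$ and $u_{13}$ by (4). Then $w=B^J-y_{12}=w^J$.

*Part 3.* Set $y_n=b^J_n$ and $y_p=\min\{u_p,B^J-b^J_m-b^J_n-2\}\ge b^J_p$. By (4) and since $m$ is free, the remainder $y_m$ lies between $b^J_m+2$ and $u_m$. Since $n$ is free, two units can be moved from $y_m$ to $y_n$. ∎

The seven cuts are the points of a Fano plane, whose *lines* are the six sets $\{i,j,ij\}$ and the set $\{12,13,14\}$. The complements of the lines, called *quadrangles*, are $\{1,2,3,4\}$ and the six sets $\{i,j,ik,il\}$. If $Q$ is a line or a quadrangle, then $y(Q)$ is even for integer $x$. When $b(Q)$ is odd, we get the valid *parity inequality*
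$$y(Q)\ge b(Q)+1.\tag{5}$$

The *pattern* of class $J$ is the set of cuts $\pi^J=\{S:b^J_S=b_S+1\}$. The patterns are exactly the sets that meet every line $L$ with the parity of $b(L)$. They consist of any one pattern and its symmetric differences with the seven quadrangles. A class is *minimal* if its pattern contains no other pattern or, equivalently, no quadrangle. All class bounds are monotone in the pattern. The *excess* of a pattern is its number of node cuts minus its number of pair cuts, so that $B^J-C^J$ equals $D$ plus the excess.

**Lemma 3.** *Up to renumbering the nodes, $O$ and the minimal patterns are given by a row of Table 1. Moreover, $D$ has the parity of the degree of every node in $O$.*

| Row | $O$ | Minimal patterns (excess), with $\{j,k,l\}=\{2,3,4\}$ in rows 3 and 4 |
|---|---|---|
| 1 | $\emptyset$ | $\emptyset$ (0) |
| 2 | $\{12,34\}$ | $\{12\}$ (−1); $\{1,3,14\},\{2,4,14\},\{1,4,13\},\{2,3,13\}$ (1) |
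| 3 | $\{12,13,14\}$ | $\{1\}$ (1); $\{2,3,4\}$ (3); $\{j,1k,1l\}$ (−1) |
| 4 | $\{23,24,34\}$ | $\{j,1j\}$ (0); $\{1,k,l,1j\}$ (2); $\{1,12,13,14\}$ (−2) |
| 5 | $\{13,14,23,24\}$ | $\{1,2\},\{3,4\}$ (2); $\{13,14\}$ (−2); $\{1,3,12,13\},\{2,4,12,13\},\{1,4,12,14\},\{2,3,12,14\}$ (0) |
| 6 | $E$ | the six lines $\{i,j,ij\}$ (1); $\{12,13,14\}$ (−3) |

Table 1: Minimal patterns.

*Proof.* The sum of $g$ over any triangle has the parity of $C$. Hence $O$ is a cut, possibly empty, when $C$ is even, and the complement of one when $C$ is odd. This gives the six rows. In each row the first pattern has the required parities. The others are its symmetric differences with the quadrangles, omitting those that contain a quadrangle. Finally, the sum of $g$ over the edges at node $i$ is $2b_i+D$. ∎

### 3.2 The robust 4-partition inequalities

**Theorem 4.** *Let $b$ be an integer vector satisfying (3). The facets of $\mathcal P(b)$ are exactly the inequalities of Table 2 whose conditions hold. In particular, for every $\mathcal U$, they form a complete and irredundant description of $\mathcal B^{dyn}$ on $K_4$.*

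| | Inequality | Conditions |
|---|---|---|
| F1 | $x_{ij}\ge0$ | none |
| F2 | $y_S\ge b_S$ | $b_S>0$ |
| F3 | $T-x_{kl}\ge(b_i+b_j+b_{ij}+1)/2$ | $ij\in O$ |
| F4 | $T\ge(C+1)/2$ | $C$ odd, $D<0$ |
| F5 | $T\ge(B+1)/2$ | $B$ odd, $D>0$, all six $g_{ij}>0$ |
| F6 | $T\ge B/2+1$ | $O$ contains a 4-cycle, $D\in\{0,1\}$ |
| F7 | $T+x_{ij}\ge(b_i+b_j+b_{ik}+b_{il}+1)/2$ | $g_{kl}-D$ odd and positive, $g_{ij}>\max\{D,0\}$, $(g_{ij},D)\ne(1,0)$ |
| F8 | $T+x_{ij}\ge B/2+1$ | $ik,il,jk,jl\in O$ and $2\le D=g_{ij}\le g_{kl}$ |
| F9 | $T+y_i\ge C/2+b_i+1$ | $O$ is the star at $i$, $D=-1$ |

Table 2: The facets of $\mathcal P(b)$.

Family F3 consists of the robust 3-partition inequalities, and F3, F4, F5, F7 are the four forms of (5). Families F4–F6 exclude each other, as do F7 and F8 for a given edge. Thus there are at most $6+7+6+1+6+1=27$ facets.

We first check the validity of F6, F8 and F9. Under the conditions of F6, we are in row 5 with $D=0$ or in row 6 with $D=1$. Every minimal class then has $t^J=B/2+1$. Under those of F9, with $i=1$, every minimal class has $t^J+b^J_1=C/2+b_1+1$. Both inequalities follow from the class bounds.

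For F8, let $ij=34$ and $Q=\{3,4,13,14\}$. We have
$$y(Q)=2(T+x_{34}),\qquad g_{34}-D=b_{13}+b_{14}-b_1-b_2,\qquad g_{12}-D=b_{13}+b_{14}-b_3-b_4.\tag{6}$$
Hence $b(Q)=B$, which is even in rows 5 and 6. If $y(Q)=B$, then $y=b$ on $Q$, and (2) forces $y_1=b_1$. This makes $y_1+y_3+y_{13}$ odd, which is impossible. So F8 is valid.

Theorem 4 follows from the next two lemmas.

**Lemma 5.** *Every facet of $\mathcal P(b)$ is a non-negativity constraint, a cutset inequality $y_S\ge b_S$, a parity inequality, or one of F6, F8, F9 with its conditions satisfied.*

*Proof.* Let $a^Tx\ge h$ be a facet other than a non-negativity constraint. Then $a$ is a metric, and we number the nodes as in Lemma 1. A *certificate* is a vector $(\omega,\lambda,\mu)\in\mathbb R^9_+$ such that
$$a^Tx=\sum_S\omega_Sy_S+\lambda T+\mu w\quad\text{for all }x,$$
$$\Phi(J):=\sum_S\omega_Sb^J_S+\lambda t^J+\mu w^J\ge h\quad\text{for all }J.$$
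By monotonicity, it suffices to check the second condition on the minimal classes.

A certificate exists. In Lemma 1, let $\alpha_o$ be the smallest $\alpha_i$. Take $\omega_i=\alpha_i-\alpha_o$, $\lambda=2\alpha_o$, $\mu=\beta$, $\omega_{14}=\beta'-\beta$ and $\omega_{12}=\omega_{13}=0$. By Lemma 2.2, each $\Phi(J)$ is the value of $a^Tx$ at a feasible point, so it is at least $h$.

The certificates form a compact set. Choose one with $\mu$ minimum and, subject to this, with $\lambda$ minimum. Call a class *critical* if it is minimal and $\Phi(J)=h$. Given a root, take a minimal class $J$ whose pattern is contained in that of the root. The class bounds give $h=a^Tx\ge\Phi(J)\ge h$. Therefore:

(∗) *For each root there is a critical class $J$ such that each of the forms $y_S,T,w$ with a positive multiplier equals its bound for $J$ at that root.*

We also use that every non-trivial linear equation satisfied by all roots is a multiple of $a^Tx=h$.

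*Case 1: $\lambda>0$.* Suppose that all critical classes have $B^J\ge C^J$. Decreasing $\lambda$ by a small $\varepsilon$ and increasing each node multiplier by $\varepsilon/2$ gives another certificate, against our choice. The same argument, with the pair cuts, applies if all of them have $B^J\le C^J$. So there are critical classes with $B^J-C^J\ge2$ and with $B^J-C^J\le-2$. Table 1 leaves four possibilities.

In this case we may renumber the nodes to match the table. Indeed, we only use that $w^J$ is at least the sum of $b^J$ over two fixed pair cuts, with equality when $B^J\le C^J$.

- *Row 5 with $D=0$, or row 6 with $D=1$.* By (∗), all roots have $T=B/2+1$. The facet is F6.

- *Row 3 with $D=-1$.* The class with pattern $\{1\}$ has $B^J=C^J=C$. Write its value as $\Phi_0+\omega_1$. The other minimal classes have $t^J=C/2+1$, and hence value at least $\Phi_0+\lambda$. One of them is critical, so $\omega_1\ge\lambda>0$. By (∗), all roots satisfy F9 with equality.

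- *Row 4 with $D=0$.* The patterns $\{1,12,13,14\}$ and $\{1,k,l,1j\}$, for some $j$, are critical. Compare them with $\{k,1k\}$ and $\{l,1l\}$. Every cut occurs in the first two at least as often as in the last two. The first two have $t^J=(B+3)/2$, while the last two have $t^J=(B+1)/2$ and $B^J=C^J$. So the values of the last two sum to at most $2h-2\lambda$, a contradiction.

*Case 2: $\lambda=0<\mu$.* We have $w+y_{12}=2T$ and, by (3), $w^J+b^J_{12}\le2t^J$. If $\omega_{12}>0$, we could decrease $\mu$ and $\omega_{12}$ by $\varepsilon$ and increase $\lambda$ by $2\varepsilon$. Hence $\omega_{12}=0$.

Call the sets of cuts $P_1=\{1,2\}$, $P_2=\{3,4\}$, $P_3=\{13,14\}$ the *couples*. Together with the cut $12$, each forms a line. In every class the three numbers $b^J(P_m)$ have the same parity, and $w^J$ is their maximum. Let $W=\max_m b(P_m)$.

We claim that, for each couple $P$, some critical class has $b^J(P)<w^J$. Otherwise, decreasing $\mu$ by a small $\varepsilon$ and increasing $\omega$ by $\varepsilon$ on $P$ keeps $\Phi\ge h$. For $P=P_3$ this gives a certificate with smaller $\mu$. For $P=P_1$ it shows, by (2), that $a^Tx-2\varepsilon x_{34}\ge h$ is valid, so all roots have $x_{34}=0$. This is impossible, and $P=P_2$ is symmetric.

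Apply the claim to a couple with $b$-sum $W$. Since $w^J\le W+2$, parity gives a critical class $J'$ whose pattern misses that couple and contains another couple $P'$ with $b(P')=W$. Applying the claim to $P'$ gives a critical class $J$ whose pattern misses $P'$ and contains a couple $P$ with $b(P)=W$. By parity, $\pi^{J'}$ contains $P$ or misses it. It must miss it, because $P\cup P'$ is a quadrangle. Thus the quadrangle by which $\pi^J$ and $\pi^{J'}$ differ is $P\cup P'$, and $w^J=w^{J'}=W+2$.

Let $R=\{p,q\}$ be the third couple. Two quadrangles contain both $12$ and $p$. They miss $q$, each meets $P$ and $P'$ once, and together they cover $P\cup P'$. Let $I,I'$ be the classes whose patterns differ from $\pi^J$ by these quadrangles. Their patterns partition $P\cup P'$, and $w^I=w^{I'}=W+1$. Hence
$$0\le\Phi(I)+\Phi(I')-\Phi(J)-\Phi(J')=\pm2\omega_p-2\mu,$$
with the minus sign exactly when $p\in\pi^J$. Therefore $p\notin\pi^J$ and $\omega_p>0$. The same holds for $q$.

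It follows that $\pi^J\setminus\{12\}=P$. Each of the four lines avoiding $12$ meets $\pi^J$ once, so $O\supseteq\{13,14,23,24\}$. Also $b(R)\equiv W\pmod 2$. By rows 5 and 6, after deleting the cut $12$ the minimal patterns are the three couples and four *transversals*, which meet each couple once. All of them satisfy
$$w^I+b^I(R)=W+b(R)+2,\tag{7}$$
where $I$ is the class in question, except for the pattern $R$ when $b(R)=W$.

Suppose that this exceptional class is critical. The preceding argument then applies to any two couples, so $\omega>0$ on all three. The class $I$ that (∗) assigns to a root must have $w^I=b^I(P_3)$. Its pattern is then $P_3$ or a transversal, so $b^I(P_1)=b^I(P_2)$. Hence all roots have $x_{12}=x_{34}$, which is impossible because $a\ge0$.

By (∗) and (7), all roots therefore satisfy $w+y(R)=W+b(R)+2$. If $R=P_3$, this gives $W+2x_{34}\le w\le W+1$, so all roots have $x_{34}=0$, which is impossible. By symmetry, let $R=P_2$. Then $b_1+b_2=b_{13}+b_{14}\ge b_3+b_4$. By (6), we get $D=g_{34}\le g_{12}$, and the facet is $T+x_{34}\ge B/2+1$. If $D\le1$, this is the sum of F6 and $x_{34}\ge0$. So $D\ge2$, and the facet is F8.

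*Case 3: $\lambda=\mu=0$.* If $\omega>0$ on all seven cuts, then by (∗) every root is $b^J$ for a minimal class with $B^J=C^J$. A facet has at least six roots. By Table 1 we are in row 6 with $D=-1$, and all roots have $T=(C+1)/2$. This is a parity inequality.

Otherwise, let $\omega_o=0$ for some cut $o$. Form an auxiliary graph $K_4$ whose nodes are the four lines avoiding $o$. Its edges are the other six cuts, each joining the two such lines that contain it. Let $Z$ be the set of nodes $L$ with $b(L)$ odd. The sets $\pi^J\setminus\{o\}$ are eight distinct $Z$-joins, that is, edge sets whose odd-degree nodes form $Z$. Hence they are all the $Z$-joins. The $Z$-cuts, that is, the cuts with an odd number of nodes of $Z$ on each side, are lines or quadrangles $Q$ with $b(Q)$ odd.

We apply the theorem of Edmonds and Johnson [9]. For $\omega\ge0$, the minimum weight of a $Z$-join equals the maximum of $\sum_Q z_Q$ over weights $z\ge0$ on the $Z$-cuts with $\sum_{Q\ni S}z_Q\le\omega_S$ for every edge $S$. For an optimal $z$, we obtain $h\le\min_J\Phi(J)=\omega^Tb+\sum_Qz_Q$. So $a^Tx\ge h$ is implied by a non-negative combination of parity and cutset inequalities. Being a facet, it is one of them. ∎

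**Lemma 6.** *A non-negativity, cutset or parity inequality is a facet of $\mathcal P(b)$ if and only if its conditions in Table 2 hold. Inequalities F6, F8 and F9 are facets when their conditions hold.*

*Proof.* An inequality is a facet exactly when the differences of its roots span a space of dimension five. We call $y-b$ the *slack*. Let $Y_0$ be the three-dimensional space of $y$-vectors with zero sum supported on the node cuts. Let $Z_0$ be the analogous two-dimensional space for the pair cuts.

*F1 and F2.* For F1, give arbitrary large capacities to the other five edges. For F2, give arbitrary large capacities to the edges outside the cut, and $b_S>0$ to any one edge of the cut. If $b_S=0$, the inequality is a sum of non-negativity constraints.

*F3.* As $b_i+b_j+b_{ij}$ is odd, the three inequalities in (3) are strict. Raise any one of $b_i,b_j,b_{ij}$ by one and take the result as $(y_i,y_j,y_{ij})$. This determines non-negative integers $x_{ij}$, $x_{ik}+x_{il}$ and $x_{jk}+x_{jl}$, each positive for some choice. Any splitting of the two sums, with $x_{kl}$ large, is a root. The three choices give two directions, the splittings give two more, and $x_{kl}$ gives the fifth.

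*F4.* Let $C$ be odd. A root has slack one on a single pair cut $m$, and total node slack $\kappa=1-D$. For each $m$, two classes have $m$ as the only pair cut of their pattern. Their node parts are complementary, with sizes congruent to $\kappa$ modulo 2.

If $D\ge0$, then $\kappa\le1$, and there is at most one root for each $m$. Now let $\kappa\ge2$. Lemma 2.1 gives a root for each $m$, so it remains to span $Y_0$. If one of the six node parts has size at most $\kappa-2$, the differences of the roots in its class span $Y_0$. Otherwise $\kappa=2$, and the node parts are the six 2-subsets of nodes. The three differences of complementary subsets then span $Y_0$.

*F5.* Let $B$ be odd. A root has slack one on a single node, which determines its class, and total pair slack $1+D$. If $D\le0$, there are at most four roots. If $g_{ij}=0$, then (1) gives $2x_{ij}\le1$, so $x_{ij}=0$ at all roots. The conditions are therefore necessary.

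Assume that they hold. We are in row 3 with $D\ge1$ or in row 4 with $D\ge2$. The four patterns with exactly one node cut have $B^J\ge C^J$, so each gives a root by Lemma 2.2. It remains to span $Z_0$. Every pair cut outside a pattern is free. Hence Lemma 2.3 applies, to the pattern $\{1\}$ in row 3 and to the three patterns $\{j,1j\}$ in row 4.

*F6.* Let $O\supseteq\{13,14,23,24\}$. By Lemma 2.2, every minimal class contains a root. The minimal pattern without node cuts has $C^J=B^J+2$, and its roots span $Y_0$. The one with node part $\{1,2\}$ has $B^J=C^J+2$, and the cuts $13,14$ are free. It gives the direction $\mathbf 1_{13}-\mathbf 1_{14}$. Finally, $y_{12}$ has different parities for the node parts $\emptyset$ and $\{1,3\}$, which gives the fifth direction.

*F9.* Let $i=1$. The pattern $\{2,13,14\}$ has $C^J=B^J+2$. Adding 2 at node 2, 3 or 4 gives roots spanning two directions of $Y_0$. The pattern $\{2,3,4\}$ has $B^J=C^J+2$ and three free cuts, so its roots span $Z_0$. All these roots have $y_1=b_1$. The pattern $\{1\}$ gives a root with $y_1=b_1+1$.

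*F7.* Let $ij=34$ and $Q=\{3,4,13,14\}$. The *fibre* of class $J$ is its set of feasible points with $y=b^J$ on $Q$. Put $\zeta=b^J_{13}+b^J_{14}$ and $\gamma^J=\zeta-b^J_1-b^J_2$. A point of the fibre is determined by $y_1\ge b^J_1$ and $y_2\ge b^J_2$, of the appropriate parities. By (1) and (2), the remaining constraints are
$$b^J_3+b^J_4\le\zeta,\qquad 0\le 2x_{34}=\zeta-y_1-y_2\le g^J_{34}.$$
Thus the fibre is non-empty exactly when $w^J=\zeta$. A non-empty fibre has dimension two if $\gamma^J>0$ and $g^J_{34}>0$. Otherwise $x_{34}=0$ on it.

Let $b(Q)$ be odd, that is, let $g_{12}-D$ be odd. The roots form the fibres of four classes $J_S$, $S\in Q$, where the pattern of $J_S$ meets $Q$ in $\{S\}$. If the fibre of $J_S$ is empty, all roots have $y_S=b_S$. Hence the inequality is a facet if and only if all four fibres are non-empty and one has dimension two.

Put $\gamma=g_{34}-D$. The patterns of $J_3$ and $J_4$ are complementary on $\{1,2\}$, as are those of $J_{13}$ and $J_{14}$. Since $\gamma^J$ and $g^J_{34}$ are even, (6) gives the following values.

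| Classes | $\gamma^J$ for even $\gamma$ | $\gamma^J$ for odd $\gamma$ | $\zeta-b^J_3-b^J_4$ | $g^J_{34}>0$ iff |
|---|---|---|---|---|
| $J_3,J_4$ | $\gamma$ and $\gamma-2$ | $\gamma-1$ | $g_{12}-D-1$ | $g_{34}\ge1$ |
| $J_{13},J_{14}$ | $\gamma$ | $\gamma+1$ and $\gamma-1$ | $g_{12}-D+1$ | $g_{34}\ge2$ |

All four fibres are non-empty exactly when $\gamma\ge1$ and $g_{12}-D\ge1$. In that case, one has dimension two exactly when $g_{34}\ge2$, or when $g_{34}=1$ and $\gamma\ge2$. These are the conditions of F7.

*F8.* Keep the same notation. By (6), $b_1+b_2=b_{13}+b_{14}\ge b_3+b_4$. Consider the minimal classes whose patterns, after deleting the cut $12$, are $\{13,14\}$ and the four transversals. Their fibres are non-empty and consist of roots. Their slacks on $Q$ are the incidence vectors of
$$\{13,14\},\quad\{3,13\},\quad\{4,13\},\quad\{3,14\},\quad\{4,14\},$$
which have affine dimension three. The first class has $\gamma^J=2$ and $g^J_{34}\ge g_{34}-1>0$. Its fibre supplies two more directions. ∎

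This completes the proof of Theorem 4.

### 3.3 Larger networks

Let $[S_1:S_2:S_3:S_4]$ be a partition of the nodes of $G$, with empty sets allowed. Define $b$ from the demands between the sets. The *lift* of a four-node inequality replaces $x_{ij}$ by the total capacity between $S_i$ and $S_j$. The extension argument below is that of [1, 13, 15].

**Corollary 7.** *For every connected $G$ and every $\mathcal U$, the following holds:*

1. *If the four sets are non-empty, connected and pairwise adjacent, the lifts of F2–F9 are facets of $\mathcal B^{dyn}$ whenever their conditions hold.*
2. *Let $a^Tx\ge h$, with $h>0$, be a facet of $\mathcal B^{dyn}$ such that $(V,\{e:a_e=0\})$ has at most four components. Then it is a multiple of the lift of one of F2–F9, for the partition into these components.*

*Proof.* Let $\varphi$ be the map that adds up the capacities between each two sets, and suppose that the non-empty sets are connected. Then $\varphi$ maps the feasible vectors onto the integer points of $\mathcal P(b)$ that vanish on non-adjacent pairs. Indeed, any integer splitting of such a point among parallel edges is feasible once the edges inside the sets have large capacity. In particular, all lifts are valid.

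*Part 1.* For each $ij$, the four-node facet has a root with $x_{ij}>0$. Hence the differences of the lifted roots span $\ker\varphi$ and five further directions. This gives dimension $|E|-1$.

*Part 2.* As $a$ is a metric, it vanishes inside the components and is constant between any two. So the inequality is the lift of one that is valid for the face of $\mathcal P(b)$ just described. By Theorem 4 and Farkas' lemma, it is implied by a non-negative combination of lifts of F1–F9. Being a facet with $h>0$, it is a multiple of one of the lifts of F2–F9. ∎

If $S_4=\emptyset$, then $D=0$ and $g_{14}=g_{24}=g_{34}=0$, so only F1–F3 remain. Thus non-negativity, cutset and 3-partition inequalities describe the three-node polyhedron. Moreover, the parity condition in [15, Theorem 11] implies the other two conditions stated there, because it makes (3) strict.

**Example 8.** Take one commodity for each edge of $K_4$ and $\mathcal U=\{d\ge0:\sum_kd^k\le\beta\}$, with $\beta\ge3$ an odd integer. All $b_S$, all $g_{ij}$ and $D$ equal $\beta$. The facets are F1, F2, F3 and the six inequalities $T+x_{ij}\ge2\beta+1$ of F8. In this instance the latter are Chopra's lifted outerplanar partition inequalities [8]. For a single traffic matrix, $B$ and $C$ are obtained by rounding up four and three numbers with the same sum, so $-2\le D\le3$. For $\beta\ge5$, the vector $b$ therefore comes from no deterministic instance.

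## 4 Polyhedral results for static, volume and affine routing

Let $a\in\mathbb Z^E_+$ be a non-zero metric on $G$. Contract the edges with $a_e=0$, delete loops, and keep one edge from each set of parallel edges. Then delete every edge whose ends are joined by another path of the same length. We call the resulting graph $H$ the *skeleton* of $a$, and we regard its edge set $F$ as a subset of $E$. The skeleton has the same distances as $G$, and each of its edges is the unique shortest path between its ends.

We will *transfer* solutions between graphs. Suppose that nodes are mapped to nodes, and each edge to a walk between the images of its ends. Then capacities and flows can be copied along these walks. This operation is linear with non-negative coefficients, so it preserves integrality and the routing scheme. Using shortest paths, a solution on $G$ gives a solution on $H$ with the same cost $a^Tx$. Conversely, a solution on $H$ extends to $G$ at the same cost, by giving large capacities to the edges with $a_e=0$.

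The next lemma uses the standard maximum principle for discrete $p$-harmonic functions.

**Lemma 9.** *Let $H$ be 2-connected, with at least three nodes, and let $e=st\in F$. There is a rational function $\psi$ on the nodes of $H$ such that:*

1. *$\psi(t)-\psi(s)=a_e$, and $|\psi(u)-\psi(v)|<a_f$ for every other edge $f=uv$;*
2. *every edge $f\ne e$ adjacent to $e$ lies on an $s$–$t$ path in $H-e$ along which $\psi$ strictly increases.*

*Proof.* Let $L>a_e$ be the distance from $s$ to $t$ in $H-e$. Choose an even $p\ge2$ with $|F|(a_e/L)^p<1$. Let $\psi$ minimize
$$\sum_{f=uv\ne e}\left(\frac{\psi(u)-\psi(v)}{a_f}\right)^p\quad\text{subject to }\psi(s)=0,\ \psi(t)=a_e.$$
The function $(a_e/L)\min\{\operatorname{dist}_{H-e}(s,\cdot),L\}$ shows that the minimum is less than one. This proves the first property.

By stationarity, a node other than $s,t$ has a higher neighbour if and only if it has a lower one. If a node $v\ne s$ minimized $\psi$, its value would propagate to $t$ along a path in $H-s$, which is impossible. So $s$ is the only minimizer and, similarly, $t$ is the only maximizer. An edge leaving $s$ is therefore increasing, and can be continued upwards until $t$ is reached. Edges at $t$ are symmetric.

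The required inequalities are strict, so $\psi$ can be perturbed to rational values. ∎

**Theorem 10.** *Let $G$ be connected and let $a$ be a non-zero integer metric with skeleton $H$.*

1. *If $H$ has a cut node, no inequality $a^Tx\ge h$ is a facet of $\mathcal B^r$, for any commodities, uncertainty set and scheme $r$.*
2. *If $H$ has no cut node, there are commodities, a rational polytope $\mathcal U$ and $h>0$ such that $a^Tx\ge h$ is a facet of each of $\mathcal B^{stat}$, $\mathcal B^{vol}$ and $\mathcal B^{aff}$.*

*Proof.* The proof is in two parts.

*Part 1.* Let $H$ be the union of $H_1$ and $H_2$, each having an edge, with only the node $v$ in common. Map the nodes of $G$ to $H_i$ by first passing to $H$ and then collapsing the other side to $v$. Let $a^i_e$ be the distance between the images of the ends of $e$. Then $a=a^1+a^2$, and $a^1$ is not proportional to $a$.

Let $h_i$ be the minimum of $(a^i)^Tx$ over $\mathcal B^r$. Transfer a minimizer to $H_i$, at cost $h_i$. The sum of the two resulting routings is a routing on $H$, so some feasible vector has $a^Tx=h_1+h_2$. If $a^Tx\ge h$ is valid, then $h\le h_1+h_2$, and all its roots satisfy $(a^1)^Tx=h_1$. It is not a facet.

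*Part 2.* Let $E_+=\{e:a_e>0\}$. For $e\in F$, take $\psi^e$ from Lemma 9 and set
$$\rho_{ef}=|\psi^e(u)-\psi^e(v)|/a_f\qquad\text{for }f=uv\in F.$$
Thus $\rho_{ee}=1$, and $\rho_{ef}<1$ for $f\ne e$. If $F=\{e\}$, simply set $\rho_{ee}=1$. For $e\in E_+\setminus F$, set $\rho_{ef}=1$ for all $f\in F$. In all cases, every path $P$ of $H$ joining the images of the ends of $e$ satisfies
$$\sum_{f\in P}a_f\rho_{ef}\ge a_e.\tag{8}$$

Choose a rational $\theta\in(0,1)$ with $\theta+\rho_{ff'}\le1$ for all distinct $f,f'\in F$. Choose a positive integer $N$ such that all numbers $N\theta\rho_{ef}$ are integers. For each $e\in E_+$, introduce two commodities $e^+,e^-$ between its ends, one in each direction. Let
$$\mathcal U=\Big\{d\ge0:\ (d^{e^+}+d^{e^-})_{e\in E_+}\in N\cdot\operatorname{conv}\{(\rho_{ef})_{e\in E_+}:f\in F\}\Big\},\qquad h=N\,a(E).$$

*Validity for affine routing.* Transfer an affine solution to $H$. For $f\in F$, let $q^f\in\mathcal U$ give demand $N\rho_{ef}/2$ to both commodities of each $e$. Fix $e$ and $k\in\{e^+,e^-\}$, and let $\xi=\mathbf 1_{e^+}-\mathbf 1_{e^-}$. The two points $q^f\pm(N\rho_{ef}/2)\xi$ belong to $\mathcal U$.

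Let $z^k$ be the rate of change of the net flow of $k$ in direction $\xi$. It is constant, because the routing is affine. Since $\rho_{ef}>0$ for some $f$, flow conservation shows that $z^k$ is a unit flow between the ends of $e$. Path decomposition and (8) give
$$\sum_{f\in F}a_f\rho_{ef}|z^k_f|\ge a_e.$$

The total flow of $k$ on the two arcs of $f$ is affine in $d$. On $\mathcal U$ it is at least the absolute value of the net flow. Averaging over the two points above, we find that its value at $q^f$ is at least $N\rho_{ef}|z^k_f|/2$. Now add over all commodities in the capacity constraint of $f$ at $q^f$, multiply by $a_f$, and sum over $f$. This yields $a^Tx\ge N\,a(E)$.

*Roots for static routing.* Let $x^0$ equal $N$ on $E_+$ and a sufficiently large integer elsewhere. Routing each commodity on its own edge shows that $x^0$ is a root. Paths of $H$ extend to paths of $G$ through edges of zero length. We obtain three further kinds of roots.

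(a) If $a_e=0$, then $x^0+\mathbf 1_e$ is a root.

(b) If $e\in E_+\setminus F$, route its two commodities on a shortest path $P$ of $H$. This gives the root $x^0-N\mathbf 1_e+N\mathbf 1_P$.

(c) If $e\in F$, route a fraction $\theta$ of its two commodities on an increasing path $P$ from Lemma 9. At the generator of $\mathcal U$ indexed by $f'$, the load of $f\in P$ is $N(\rho_{ff'}+\theta\rho_{ef'})$. This is at most $N$ unless $f'=f$. Hence
$$x^0+N\theta\Big(\sum_{f\in P}\rho_{ef}\mathbf 1_f-\mathbf 1_e\Big)$$
is feasible. It is a root because (8) holds with equality on $P$.

Suppose that $c^Tx$ is constant on these roots. By (c),
$$\frac{c_e}{a_e}=\sum_{f\in P}\frac{a_f\rho_{ef}}{a_e}\cdot\frac{c_f}{a_f},$$
which is a convex combination with positive weights. If $e$ maximizes $c_e/a_e$ over $F$, then by Lemma 9 so does every adjacent edge. Thus $c$ is proportional to $a$ on $F$ and, by (a) and (b), on all of $E$.

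The inequality is valid for $\mathcal B^{aff}$ and has $|E|$ affinely independent roots in $\mathcal B^{stat}$. It is therefore a facet of all three polyhedra. ∎

**Example 11.** On a triangle, any three positive integers satisfying the strict triangle inequalities form a metric whose skeleton is the triangle itself. For every integer $n\ge1$, the form $n\,x_{12}+(n+1)x_{13}+(n+1)x_{23}$ is thus the left-hand side of a facet for static, volume and affine routing, for a suitable $\mathcal U$. Under dynamic routing, all three-node facets have coefficients in $\{0,1\}$.

## 5 Conclusion

For dynamic routing with splittable flows, we have determined all facets of the four-node polyhedron, for every uncertainty set. They depend on the uncertainty only through the right-hand sides of the seven cutset inequalities. For static, volume and affine routing the picture is different: every metric whose skeleton has no cut node gives a facet for some uncertainty polytope, and no other metric does.

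The polytopes in Theorem 10 are built from the metric, so that theorem does not identify the facets for a prescribed model such as budgeted uncertainty. Unsplittable flows are also left open. So are partitions into five or more sets under dynamic routing, where the cut conditions no longer characterize feasibility.
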